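# Clustering of Data with Missing Entries by Global Minimization of Non-convex Fusion Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex fusion penalties are used to cluster incomplete data, but the algorithms that minimize them are local. We show that the global minimum can be approximated to any fixed relative accuracy in polynomial time. The result holds for arbitrary data in any dimension, and for every penalty that is a concave nondecreasing function of the squared distance. This includes the $\ell_0$, $\ell_p$, $H_1$, SCAD and MCP penalties. We assume no separation, no coherence and no bound on the number of clusters. We only require that the data matrix have no large block of missing entries. If any $\Delta$ features are jointly missing in at most a fraction $\eta$ of the points, we obtain the factor $1+O(\eta)$. For bounded penalties, the factor $1+\eta/100$ is NP-hard under the same condition.

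## 1. Introduction

Fusion methods cluster a dataset by giving each point its own centre and penalizing the differences between centres. The number of clusters need not be specified. With a convex penalty the problem can be solved globally [1], but the centres are biased towards each other, and nearby groups may not be separated [2]. This has led to the use of non-convex penalties, which level off at large distances [3, 4, 5, 6].

Poddar and Jacob [7] brought these penalties to data with missing entries. They analysed a constrained $\ell_0$ program for well-separated clusters. Their computations use a different, relaxed problem, which they attack by iterative reweighting with no guarantee of reaching its optimum. The same gap exists for complete data. Ma and Huang [5] show that an oracle estimator is a local minimizer. Cristofari [6] names efficient global minimization of the weighted $H_1$ objective as a challenge for future work. Exact dynamic programming is available for a related penalty on scalars [8].

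Global guarantees are known for neighbouring problems. Convex relaxations give a posteriori bounds for pairwise interaction energies [9]. Multidimensional scaling has an additive approximation scheme when the dimension and aspect ratio are bounded [10]. For a fixed number of clusters, $k$-means has an approximation scheme [11], which Eiben et al. [12] extended to a bounded number of missing entries per point. On the other hand, $k$-means with an unbounded number of clusters is hard to approximate [13], and so is regression with concave penalties [14]. To our knowledge, no approximation scheme was known for non-convex fusion clustering in high dimension, even without missing entries.

In this paper, we give a polynomial-time approximation scheme for the relaxed problem of [7], for every penalty to which their reweighting applies. For complete data, a fixed accuracy costs as much as a constant number of evaluations of the objective. For incomplete data, the attainable accuracy is governed by the largest block of missing entries, and for bounded penalties we determine it up to a constant factor. The scheme allows any fixed fraction of the entries, however close to one, to be missing at random. We also show that the constrained $\ell_0$ program is hard to approximate even for complete data. The relaxation therefore makes the problem easier, although it remains non-convex.

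## 2. Clustering using non-convex fusion penalties

### 2.1 Background

Let $x_1,\dots,x_n\in\mathbb R^P$ be arbitrary. Let $S_i$ be the diagonal $0/1$ matrix marking the observed features of $x_i$, and put $\ell_i(c)=\|S_i(c-x_i)\|^2$. Norms are Euclidean unless marked, and $\operatorname{avg}$ denotes an average over indices in $\{1,\dots,n\}$. We minimize

$$F(u)=L(u)+\Phi(u),\qquad L(u)=\operatorname*{avg}_i \ell_i(u_i),\qquad \Phi(u)=\operatorname*{avg}_{i,j}\theta_{ij}\,\phi(\|u_i-u_j\|) \tag{1}$$

over $u_1,\dots,u_n\in\mathbb R^P$, and write $F^*$ for the minimum. With $\theta_{ij}=1$, this is the relaxed problem of [7] divided by $n$. The regularization parameter has been absorbed into $\phi$, and none of our bounds depends on it.

Running times count real arithmetic operations, square roots and evaluations of $\phi$. We also solve one scalar equation, for the number $\tau$ defined below.

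### 2.2 Central Assumptions

**A.1: Penalty shape.** The function $\phi$ is nondecreasing, $\phi(0)=0$, and $t\mapsto\phi(\sqrt t)$ is concave on $[0,\infty)$. A jump at $0$ is allowed.

**A.2: Comparable weights.** The weights satisfy $1\le\theta_{ij}=\theta_{ji}\le B$. The unweighted problem has $B=1$.

**A.3: No large missing block.** Every set of $\Delta$ features is jointly missing in at most $\eta n$ points.

Assumption A.1 covers the $\ell_0$ penalty $\mathbf 1\{r>0\}$, the $\ell_p$ penalties $r^p$ with $0<p\le2$, and the $H_1$ penalty $1-e^{-r^2/2\sigma^2}$. It also covers every concave nondecreasing penalty, such as SCAD, MCP and the truncated $\ell_1$ penalty.

Under A.1, the ratio $\phi(r)/r^2$ is nonincreasing. Hence $\phi(ar)\le a^2\phi(r)$ for $a\ge1$, and $\sqrt{\phi(\|c-c'\|)}$ satisfies the triangle inequality. We exclude two trivial cases: $\phi\equiv0$, and data in which the observed values of each feature all agree. Then $\phi(r)>0$ for $r>0$, and $F^*>0$.

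### 2.3 Theoretical Guarantees

Assume A.1–A.3 with $0<\eta\le 1/(4B)$. Our plan is to build, for each point, a list of candidate centres whose length does not depend on $n$ or $P$, and then to choose from the lists. The four steps that do this are specified in Section 3. We use the following quantities.

- **Grid.** For each feature $f$, divide every interval between consecutive observed values into $N=\lceil (n+1)/\eta\rceil$ equal parts. The observed values and the division points form a set $V_f$ with $|V_f|\le nN$. If $f$ is never observed, $V_f=\{0\}$.
- **Softened penalty.** Let $\Lambda=32/\eta^4$ and $\tilde\phi(r)=\min\{\phi(r),\Lambda r^2\}$. Replacing $\phi$ by $\tilde\phi$ in (1) defines $\tilde\Phi\le\Phi$ and $\tilde F\le F$.
- **Crossover radius.** There is $\tau\in[0,\infty]$ such that $\tilde\phi(r)=\Lambda r^2$ for $r\le\tau$ and $\tilde\phi(r)=\phi(r)$ for $r\ge\tau$.
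- **Overwriting.** The map $\mathrm{ov}_i(y)=S_ix_i+(I-S_i)y$ writes the observed entries of $x_i$ over $y$.

**Lemma 2.1.** *There is a solution $z$ with $z_i(f)\in V_f$ for all $i$ and $f$, and with $F(z)\le(1+\eta)^2F^*$.*

The grid has polynomial size whatever the range of the data. We fix such a $z$, which is used only in the analysis. Let $N_i$ consist of the $\lceil2\eta n\rceil$ indices $j$ for which $z_j$ is nearest to $z_i$, and let $r_i=\max_{j\in N_i}\|z_i-z_j\|$. Define

$$\omega_i=\frac{B\,\tilde\phi(r_i)}{r_i^2}\in(0,B\Lambda],\qquad \|e\|_M^2=\operatorname*{avg}_i\big(\|S_ie_i\|^2+4\omega_i\|e_i\|^2\big),$$

where $\omega_i$ is the limiting value if $r_i=0$. This norm measures an error in the missing entries of a point against the scale of its own neighbourhood.

**Lemma 2.2.** *Let $A=420B\Delta\Lambda/\eta$. Step 1 produces $(nP/\eta)^{O((\Delta/\eta)\log(1/\eta))}$ seed sets, each of at most $1/\eta$ vectors. With probability at least $0.9$, one of these sets $\mathcal Y$ admits a choice $u_i^0\in\mathrm{ov}_i(\mathcal Y)$ with*

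$$\|u^0-z\|_M^2\le A\,F(z). \tag{2}$$

This is the only use of A.3. The estimate is crude, since $A$ is large. The next lemma turns any such estimate into an accurate one for the softened problem.

**Lemma 2.3.** *If $\mathcal Y$ satisfies (2), then Step 2 produces lists $\mathcal C_i$ of length $2^{\mathrm{poly}(B\Delta/\eta)}$ such that*

$$\mathbb E\min_{v\in\prod_i\mathcal C_i}\tilde F(v)\le(1+10B\eta)F(z).$$

Centres that nearly coincide are cheap for $\tilde\phi$, but they may be expensive for $\phi$. The third step makes most of them coincide exactly.

**Lemma 2.4.** *Given lists $\mathcal C_i$ of length at most $Q$, Step 3 produces lists $\mathcal C_i'$ of length at most $Q^{1+\lceil1/\eta\rceil}$ such that*

$$\mathbb E\min_{u\in\prod_i\mathcal C'_i}F(u)\le(1+2B\eta)\min_{v\in\prod_i\mathcal C_i}\tilde F(v).$$

There are still exponentially many ways to choose from the lists. A small sample is enough to guide the choice.

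**Lemma 2.5.** *Given lists $\mathcal C_i'$ of length at most $Q$, Step 4 runs in time $2^{\mathrm{poly}(B/\eta,\ \log 2Q)}n^2P$. With probability at least $0.8$, it returns a solution of cost at most $(1+10\eta)\min_{u\in\prod_i\mathcal C'_i}F(u)$.*

The five lemmas are proved in Appendices A–E. Together they give the main result.

**Theorem 2.6.** *Assume A.1–A.3 with $0<\eta\le1/(4B)$. For every dataset, the algorithm of Section 3 returns $\hat u$ such that*

$$F(\hat u)\le(1+CB\eta)\,F^*$$

*with probability at least $1/2$, where $C$ is an absolute constant. Its running time is*

$$2^{\mathrm{poly}(B\Delta/\eta)}\,(nP)^{O((\Delta/\eta)\log(1/\eta))}.$$

*Proof.* With probability at least $0.9$, some seed set satisfies (2). Fix the first one, and let $\Gamma$ be the minimum of $F$ over the lists $\mathcal C_i'$ built from it. Lemmas 2.1, 2.3 and 2.4 give

$$\mathbb E\,\Gamma\le(1+2B\eta)(1+10B\eta)(1+\eta)^2F^*=(1+O(B\eta))F^*.$$

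Since $\Gamma-F^*\ge0$, Markov's inequality gives $\Gamma\le(1+O(B\eta))F^*$ with probability at least $0.9$. Lemma 2.5 then finds a solution of cost at most $(1+10\eta)\Gamma$ with probability at least $0.8$. The total failure probability is at most $0.4$. Steps 2–4 take time $2^{\mathrm{poly}(B\Delta/\eta)}n^2P$ for each seed set, and Lemma 2.2 bounds the number of seed sets. ∎

Repeating the algorithm and keeping the best output makes the failure probability exponentially small.

When nothing is missing, A.3 holds with $\Delta=1$ for every $\eta$. Also $\mathrm{ov}_i(y)=x_i$ for every $y$, so Step 1 can be replaced by the single seed set $\{0\}$. Rescaling $\eta$ gives the following.

**Theorem 2.7.** *Assume A.1 and A.2, and suppose that no entries are missing. For every $\eta\in(0,1)$, a solution of cost at most $(1+\eta)F^*$ can be found with probability at least $1/2$ in time $2^{\mathrm{poly}(B/\eta)}n^2P$.*

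## 3. Global minimization of the relaxed problem

All indices below are drawn independently and uniformly from $\{1,\dots,n\}$. Steps 2–4 are run for every seed set from Step 1, and the solution of least cost is returned.

**Step 1: Seeding.** Let $h=\lfloor1/(2\eta)\rfloor$ and $m=\lceil(\Delta/\eta)\log(20P/\eta)\rceil$. Draw $m$ indices, and try every labelling of the draws by $0,1,\dots,h$. For each label $a\ge1$, form a vector whose $f$-th entry is copied from the first draw with label $a$ that observes $f$, or is $0$ if there is none. Then try every way of resetting fewer than $\Delta$ entries of each vector to grid values. Each outcome is a seed set $\mathcal Y$.

**Step 2: Splicing.** Let $R=\lceil A/\eta\rceil$ and $s=\lceil8R^2/\eta\rceil$. Start from $\mathcal L_i=\mathrm{ov}_i(\mathcal Y)$. In each of $R$ rounds, draw one index $J$ and update all lists simultaneously by

$$\mathcal L_i\leftarrow\mathcal L_i\cup\mathcal L_J\cup\mathrm{ov}_i(\mathcal L_i\cup\mathcal L_J).$$

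Run this process $s$ times independently. Let $\mathcal C_i$ contain all averages of $s$ vectors, one from each final list of point $i$. Thus $|\mathcal C_i|\le(4^Rh)^s$.

**Step 3: Fusing.** Let $\mathrm{shr}_c$ move a vector $y$ towards $c$ by the distance $\min\{\|y-c\|,2\tau\}$. Draw $k=\lceil1/\eta\rceil$ indices $a_1,\dots,a_k$. For every choice of $c_l\in\mathcal C_{a_l}$, define

$$\sigma_0=\mathrm{id},\qquad \sigma_l=\mathrm{shr}_{\sigma_{l-1}(c_l)}\circ\sigma_{l-1}\quad(1\le l\le k).$$

Let $\mathcal C'_i$ be the union of the sets $\sigma_k(\mathcal C_i)$ over all these choices.

**Step 4: Selection.** Let $Q=\max_i|\mathcal C_i'|$, $T=\lceil138B^3/\eta\rceil$ and $s'=\lceil10^6B^2T^6\log 2Q\rceil$. Draw indices $j_{tl}$ for $0\le t<T$ and $1\le l\le s'$. Give each point an independent uniform round $t(i)\in\{0,\dots,T-1\}$. For every choice of $c_{tl}\in\mathcal C'_{j_{tl}}$, compute

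$$b_i^t=\arg\min_{c\in\mathcal C_i'}\Big[\ell_i(c)+\frac2{s'}\sum_{l=1}^{s'}\theta_{i\,j_{tl}}\,\phi(\|c-c_{tl}\|)\Big], \tag{3}$$

breaking ties in a fixed order, and set $u_i=b_i^{t(i)}$. Keep the $u$ of least cost.

Several ingredients are borrowed. The observation that a large group covers all but a few features well appears in [12], for points with few missing entries. The analysis of Step 2 uses the quadratic majorization of [7], the classical link between Laplacian iterations and random walks, and the approximation of a mean by a small sample [15]. Step 4 adapts exhaustive sampling for dense problems [16, 17], which was extended to quasi-metric instances in [18]. Those methods need a small label set, and Steps 1–3 supply one.

## 4. Results

### 4.1 Study of Theoretical Guarantees

If every point misses at most $d$ entries, A.3 holds with $\Delta=d+1$ for every $\eta$. In particular, Theorem 2.6 gives an approximation scheme for every missing pattern in fixed dimension. The assumption also holds for random sampling, where each point may miss most of its entries.

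**Corollary 4.1.** *Fix $p_0\in(0,1]$, $B$ and $\eta\le1/(4B)$, and let $\Delta=\lceil p_0^{-1}\log(2/\eta)\rceil$. Suppose that the entries are observed independently, with probabilities at least $p_0$ that may depend on the data. An adversary may then reveal further entries. Assumption A.3 holds with probability at least $1-P^\Delta e^{-\eta n/6}$. On this event, under A.1 and A.2, problem (1) can be approximated within $1+CB\eta$ in randomized polynomial time.*

*Proof.* A point misses a given set of $\Delta$ features with probability at most $(1-p_0)^\Delta\le\eta/2$. By the Chernoff bound, more than $\eta n$ points do so with probability at most $e^{-\eta n/6}$. Take a union bound over the sets of features. Revealing entries preserves A.3, so Theorem 2.6 applies. ∎

For fixed $p_0$ and $\eta$, it therefore suffices that $n$ exceed a constant multiple of $\log P$.

### 4.2 Data with Large Missing Blocks

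For bounded penalties, the dependence of the approximation factor on $\eta$ in Theorem 2.6 is optimal up to a constant.

**Theorem 4.2.** *Fix $\eta\in(0,1]$ and a bounded penalty $\phi\not\equiv0$ satisfying A.1. It is NP-hard to approximate $F^*$ within the factor $1+\eta/100$, even when $B=1$ and A.3 holds with $\Delta=1$.*

The proof is in Appendix F. Taking $\eta=1$ shows that arbitrary missing patterns admit no polynomial-time approximation scheme, unless NP has randomized polynomial-time algorithms.

### 4.3 The Constrained $\ell_0$ Problem

The program analysed in [7] is

$$\min_u\ \sum_{i,j}\mathbf 1\{u_i\ne u_j\}\quad\text{subject to}\quad\|S_i(x_i-u_i)\|_\infty\le\epsilon/2\ \text{ for all } i. \tag{4}$$

**Theorem 4.3.** *It is NP-hard to approximate (4) within the factor $1.08$, even when no entries are missing.*

This is also proved in Appendix F. By Theorem 2.7, the same $\ell_0$ penalty with a squared loss can be approximated arbitrarily well. The hardness of approximating (4) thus comes from its constraint.

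## 5. Conclusion

Fusion clustering with any of the usual non-convex penalties can be solved to within any fixed factor greater than one in polynomial time, provided that no large block of the data is missing. For bounded penalties, a missing block on a fraction $\eta$ of the points costs a factor $1+\Theta(\eta)$ in the worst case.

The constants in our algorithm are far too large for practical use. The guarantee concerns the objective value, so groups much smaller than $\eta n$ may go undetected. It remains open whether the exponent of $nP$ in Theorem 2.6 can be made independent of $\Delta$ and $\eta$, as it is for complete data.

## Appendix A: Proof of Lemma 2.1

Clip each feature of a solution to the range of its observed values, or to $0$ if there are none. This increases no term of $F$. Since $F$ is lower semicontinuous, it has a minimizer $u$ in the resulting compact box.

Fix a feature $f$ and an interval of length $g$ between consecutive observed values. The numbers $u_i(f)$ cut this interval into at most $n+1$ pieces. Multiply the length of each piece by $1+\eta$, and round down to a multiple of $g/N$. The new lengths sum to at least

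$$(1+\eta)g-(n+1)g/N\ge g.$$

Shorten them in steps of $g/N$, keeping them nonnegative, until they sum to exactly $g$. Move the cut points accordingly.

Doing this in every interval moves all the $u_i(f)$ to $V_f$ and fixes the observed values. Every difference among these numbers is a sum of pieces, so it grows by a factor of at most $1+\eta$. Hence every term of $F$ grows by a factor of at most $(1+\eta)^2$. ∎

## Appendix B: Proof of Lemma 2.2

Write $d_{ij}=\|z_i-z_j\|$. For each $i$, fewer than $2\eta n\le n/2$ indices $j$ have $d_{ij}<r_i$. Since $\theta_{ij}\ge1$, this gives

$$\operatorname*{avg}_i\tilde\phi(r_i)\le2\tilde\Phi(z). \tag{5}$$

*Anchors.* Visit the points in order of increasing $r_i$. Call $i$ an anchor if $N_i$ is disjoint from $N_a$ for every earlier anchor $a$. There are at most $h$ anchors. Every $i$ has an anchor $a(i)$ with $r_{a(i)}\le r_i$ and $N_{a(i)}\cap N_i\neq\emptyset$. Therefore $\|z_i-z_{a(i)}\|\le2r_i$.

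*Rare features.* Call a feature rare for the anchor $a$ if fewer than $|N_a|/(2\Delta)$ points of $N_a$ observe it. Any $\Delta$ rare features would be jointly missing in more than $|N_a|/2\ge\eta n$ points. By A.3, each anchor has fewer than $\Delta$ rare features.

*The seeds.* Consider the labelling in Step 1 that gives the draws in each $N_a$ their own label, and gives all other draws the label $0$. Reset each rare entry of the vector for $a$ to $z_a(f)\in V_f$. Call the resulting seed $y_a$.

A feature that is not rare for $a$ has at least $\eta n/\Delta$ observers in $N_a$. None of them is drawn with probability at most $e^{-m\eta/\Delta}\le\eta/(20P)$. Let $\mathcal E$ be the event that every such pair $(a,f)$ has an observer drawn. Then $\Pr(\mathcal E)\ge0.95$.

Given that some observer is drawn, the first one is uniform among the observers. Summing over features,

$$\mathbb E\big[\|y_a-z_a\|^2\mathbf 1_{\mathcal E}\big]\le\frac{2\Delta}{|N_a|}\sum_{j\in N_a}\|S_j(x_j-z_a)\|^2\le4\Delta\Big(r_a^2+\frac{L(z)}{2\eta}\Big).$$

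Set $u_i^0=\mathrm{ov}_i(y_{a(i)})$. Separating the observed and missing entries gives

$$\|u^0-z\|_M^2\le5B\Lambda L(z)+8\operatorname*{avg}_i\omega_i\big(\|y_{a(i)}-z_{a(i)}\|^2+4r_i^2\big).$$

Now use $r_{a(i)}\le r_i$, $\omega_ir_i^2=B\tilde\phi(r_i)$, $\omega_i\le B\Lambda$ and (5):

$$\mathbb E\big[\|u^0-z\|_M^2\mathbf 1_{\mathcal E}\big]\le5B\Lambda L(z)+128B\Delta\tilde\Phi(z)+\frac{16B\Delta\Lambda}{\eta}L(z)\le\frac A{20}F(z).$$

Markov's inequality yields (2) with probability at least $0.9$. The number of seed sets is at most $(h+1)^m(1+PnN)^{\Delta h}$, which is of the stated order. ∎

## Appendix C: Proof of Lemma 2.3

We build a quadratic upper bound on $\tilde F$ and a linear iteration that decreases it. Both depend on the unknown $z$. We then show that the lists of Step 2 contain an unbiased simulation of this iteration.

*A quadratic upper bound.* Let $\rho_{ij}=\max\{d_{ij},r_i,r_j\}$. Let $w_{ij}$ be $\theta_{ij}$ times the right derivative of $t\mapsto\tilde\phi(\sqrt t)$ at $\rho_{ij}^2$. This function is concave, nondecreasing and zero at $0$, so

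$$0\le w_{ij}=w_{ji}\le\min\{\omega_i,\omega_j\},\qquad w_{ij}d_{ij}^2\le\theta_{ij}\tilde\phi(d_{ij}). \tag{6}$$

Concavity also shows that $\tilde F\le G$ everywhere, where

$$G(u)=L(u)+\operatorname*{avg}_{i,j}\Big[\theta_{ij}\tilde\phi(\rho_{ij})+w_{ij}\big(\|u_i-u_j\|^2-\rho_{ij}^2\big)\Big].$$

We have $d_{ij}\le\rho_{ij}$ and

$$\tilde\phi(\rho_{ij})\le\tilde\phi(d_{ij})+\tilde\phi(r_i)\mathbf 1\{d_{ij}<r_i\}+\tilde\phi(r_j)\mathbf 1\{d_{ij}<r_j\}.$$

Averaging and using (5),

$$G(z)\le\tilde F(z)+4B\eta\operatorname*{avg}_i\tilde\phi(r_i)\le(1+8B\eta)F(z). \tag{7}$$

By (6), the quadratic part of $G$ satisfies

$$0\le\operatorname*{avg}_i\|S_ie_i\|^2+\operatorname*{avg}_{i,j}w_{ij}\|e_i-e_j\|^2\le\|e\|_M^2. \tag{8}$$

*A linear iteration.* Starting from $u^0$, let $u^{r+1}$ minimize

$$G_r(u)=G(u^r)+\langle\nabla G(u^r),u-u^r\rangle+\|u-u^r\|_M^2.$$

By (8), $G(u)\le G_r(u)\le G(u)+\|u-u^r\|_M^2$. Hence $G(u^{r+1})\le G(u^r)$, and

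$$G(u^{r+1})\le G_r(z)-\|z-u^{r+1}\|_M^2\le G(z)+\|z-u^r\|_M^2-\|z-u^{r+1}\|_M^2.$$

Summing over $r<R$ and using (2),

$$G(u^R)\le G(z)+AF(z)/R\le G(z)+\eta F(z). \tag{9}$$

Define a stochastic matrix by $\Pi_{ij}=w_{ij}/(2n\omega_i)$ for $j\ne i$, with the remaining mass on the diagonal. It satisfies $\omega_i\Pi_{ij}=\omega_j\Pi_{ji}$. Put $\gamma_i=1/(1+4\omega_i)$. Setting the gradient of $G_r$ to zero gives $(S_i+4\omega_iI)u_i^{r+1}=S_ix_i+4\omega_i(\Pi u^r)_i$, that is,

$$u_i^{r+1}=(1-\gamma_i)(\Pi u^r)_i+\gamma_i\,\mathrm{ov}_i\big((\Pi u^r)_i\big). \tag{10}$$

*An unbiased simulation.* Put $Y^0=u^0$. Let $J$ be the index drawn in round $r+1$ of Step 2. Each point $i$ uses fresh coins to make two choices:

1. It sets $j=J$ with probability $w_{iJ}/(2\omega_i)$, and $j=i$ otherwise. Thus $j$ has law $\Pi_{i\cdot}$ and is independent of $Y^r$.
2. It sets $Y_i^{r+1}=\mathrm{ov}_i(Y_j^r)$ with probability $\gamma_i$, and $Y_i^{r+1}=Y_j^r$ otherwise.

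By induction, $Y_i^r$ belongs to $\mathcal L_i$ after round $r$, whatever the coins show. Since $\mathrm{ov}_i$ is affine, (10) gives $\mathbb EY^r=u^r$.

Let $W_r=\mathbb E\|Y^r-z\|_M^2$. Average over the second coin, using $\gamma_i(1+4\omega_i)=1$ and $(1-\gamma_i)(1+4\omega_i)=4\omega_i$. This gives

$$W_{r+1}=L(z)+4\operatorname*{avg}_i\omega_i\sum_j\Pi_{ij}\,\mathbb E\|Y_j^r-z_i\|^2.$$

Split $Y_j^r-z_i=(Y_j^r-z_j)+(z_j-z_i)$. The symmetry of $\omega_i\Pi_{ij}$ and (6) give

$$4\operatorname*{avg}_i\omega_i\sum_j\Pi_{ij}\,\mathbb E\|Y_j^r-z_j\|^2\le W_r,\qquad4\operatorname*{avg}_i\omega_i\sum_j\Pi_{ij}d_{ij}^2\le2\tilde\Phi(z).$$

By Minkowski's inequality,

$$\sqrt{W_{r+1}}\le\sqrt{W_r}+\sqrt{L(z)}+\sqrt{2\tilde\Phi(z)}\le\sqrt{W_r}+\sqrt{3F(z)}.$$

Therefore $W_R\le(2A+6R^2)F(z)\le8R^2F(z)$.

*Averaging.* Let $v$ be the average of the $s$ independent copies of $Y^R$. Then $v_i\in\mathcal C_i$, $\mathbb Ev=u^R$ and $\mathbb E\|v-u^R\|_M^2\le W_R/s\le\eta F(z)$. Combining (7), (8) and (9),

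$$\mathbb E\tilde F(v)\le\mathbb EG(v)\le G(u^R)+\eta F(z)\le(1+10B\eta)F(z).\qquad∎$$

## Appendix D: Proof of Lemma 2.4

The bound on the list lengths is immediate. Let $v$ minimize $\tilde F$ over the lists, and follow the choice $c_l=v_{a_l}$ in Step 3. Put $u_i=\sigma_k(v_i)\in\mathcal C_i'$.

The map $\mathrm{shr}_c$ is the proximal map of $2\tau\|\cdot-c\|$, or the constant $c$ if $\tau=\infty$. It therefore increases no distance.

*The loss.* For every $d\ge0$ we have $\min\{d,2\tau\}^2\le4\tilde\phi(d)/\Lambda$. The $l$-th map moves point $i$ by at most $\min\{\|v_i-v_{a_l}\|,2\tau\}$. Its expected mean squared displacement is thus at most $4\tilde\Phi(v)/\Lambda$. Over the $k$ maps,

$$\mathbb E\operatorname*{avg}_i\|u_i-v_i\|^2\le4k^2\tilde\Phi(v)/\Lambda.$$

Since $k\le2/\eta$ and $\Lambda=32/\eta^4$,

$$\mathbb EL(u)\le(1+\eta)L(v)+(1+1/\eta)\frac{4k^2}{\Lambda}\tilde\Phi(v)\le(1+\eta)L(v)+\eta\tilde\Phi(v).$$

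*The penalty.* If $\tau=\infty$, then $\Phi(u)=0$ and we are done. Suppose $\tau<\infty$. A pair with $\|v_i-v_j\|>\tau$ satisfies $\phi(\|u_i-u_j\|)\le\tilde\phi(\|v_i-v_j\|)$.

Now take a pair with $\|v_i-v_j\|\le\tau$. If some $v_{a_l}$ is within $\tau$ of $v_i$, the $l$-th map sends both points to its centre, so $u_i=u_j$. Otherwise the pair costs at most $B\phi(\tau)$.

Let $q_i$ be the fraction of indices $j$ with $\|v_i-v_j\|\le\tau$. Using $q(1-q)^{k-1}\le1/k$, the expected cost of all the close pairs is at most

$$B\phi(\tau)\operatorname*{avg}_iq_i(1-q_i)^k\le\frac Bk\,\phi(\tau)\operatorname*{avg}_i(1-q_i)\le B\eta\,\tilde\Phi(v).$$

The last inequality holds because $\tilde\phi(d)\ge\phi(\tau)$ for $d>\tau$. Hence $\mathbb E\Phi(u)\le(1+B\eta)\tilde\Phi(v)$. Adding the bound on the loss proves the lemma. ∎

## Appendix E: Proof of Lemma 2.5

Step 4 examines at most $Q^{Ts'}$ choices, which gives the running time. Let $u^\circ$ minimize $F$ over the lists, and put $\Gamma=F(u^\circ)>0$.

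For probability distributions $\nu_i$ on the lists, define

$$\bar F(\nu)=\operatorname*{avg}_i\mathbb E_{c\sim\nu_i}\ell_i(c)+\operatorname*{avg}_{i,j}\theta_{ij}\,\mathbb E_{c\sim\nu_i,\,c'\sim\nu_j}\phi(\|c-c'\|),$$

with $c$ and $c'$ independent even when $i=j$. This agrees with $F$ on point masses. It bounds from above the expected cost of drawing each $u_i$ independently from $\nu_i$.

We follow one of the choices examined by Step 4, generated at random. In round $t$, set

$$\nu_i^t=\Big(1-\frac tT\Big)\delta_{u_i^\circ}+\frac1T\sum_{r<t}\delta_{b_i^r},$$

and draw each $c_{tl}$ from $\nu^t_{j_{tl}}$. We claim that, conditionally on the earlier rounds, if $\bar F(\nu^t)\le2\Gamma$, then

$$\bar F(\nu^{t+1})\le\bar F(\nu^t)+138B^3\Gamma/T^2 \tag{11}$$

with probability at least $1-1/(10T)$.

The claim and induction give $\bar F(\nu^T)\le(1+\eta)\Gamma$ with probability at least $0.9$. The rounds $t(i)$ then draw the $u_i$ independently from $\nu_i^T$. Since $F(u)\ge\Gamma$, Markov's inequality gives $F(u)\le(1+10\eta)\Gamma$ with conditional probability at least $0.9$. It remains to prove the claim.

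*Centring.* Let $(j,c')$ denote one of the $s'$ independent samples of round $t$. Since $\bar F(\nu^t)\le2\Gamma$ and $\theta_{ij}\ge1$, there is a vector $c_0$ for which $\varrho(c)=\sqrt{\phi(\|c-c_0\|)}$ satisfies $\mathbb E\varrho(c')^2\le2\Gamma$. Put

$$g_{i,c}(j,c')=\theta_{ij}\big[\phi(\|c-c'\|)-\varrho(c')^2\big].$$

Let $U_i(c)$ be its expectation and $\hat U_i(c)$ its sample mean. The subtracted term does not depend on $c$, so by (3), $b_i=b_i^t$ minimizes $\ell_i+2\hat U_i$. The triangle inequality for $\sqrt\phi$ gives

$$\big|g_{i,c}(j,c')-\theta_{ij}\varrho(c)^2\big|\le2B\varrho(c)\varrho(c'). \tag{12}$$

We have $\nu^{t+1}-\nu^t=(\delta_b-\delta_{u^\circ})/T$. Expand the quadratic $\bar F$ and drop the nonpositive cross term between $b$ and $u^\circ$:

$$\bar F(\nu^{t+1})\le\bar F(\nu^t)+\frac DT+\frac{\Phi(b)+\Phi(u^\circ)}{T^2}, \tag{13}$$

where $D=\operatorname{avg}_i[(\ell_i+2U_i)(b_i)-(\ell_i+2U_i)(u_i^\circ)]$.

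*The second-order term.* By Chebyshev's inequality, the sample mean of $\varrho(c')$ is at most $2\sqrt\Gamma$, except with probability $6/s'\le1/(20T)$. On this event, (12) implies, for all $i$ and $c$,

$$\tfrac12\varrho(c)^2-8B^2\Gamma\le\hat U_i(c)\le3B\varrho(c)^2+2B\Gamma.$$

Comparing the minimizer $b_i$ with a candidate drawn from $\nu_i^t$ yields

$$\varrho(b_i)^2\le\beta_i:=\mathbb E_{c\sim\nu_i^t}\big[\ell_i(c)+6B\varrho(c)^2\big]+20B^2\Gamma.$$

The numbers $\beta_i$ do not depend on the current sample, and $\operatorname{avg}_i\beta_i\le34B^2\Gamma$. Hence

$$\Phi(b)\le4B\operatorname*{avg}_i\varrho(b_i)^2\le136B^3\Gamma.$$

*The first-order term.* Let

$$\xi_i=\max_{c\in\mathcal C_i'}\frac{|\hat U_i(c)-U_i(c)|}{\varrho(c)^2+\Gamma}.$$

We use a standard consequence of symmetrization and the sub-Gaussian maximal inequality [19]. If $Q$ functions are all bounded in absolute value by a function $H$, the expected largest error of their sample means over $s'$ independent samples is at most $2\sqrt{2\,\mathbb EH^2\log(2Q)/s'}$.

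By (12), the functions $g_{i,c}/(\varrho(c)^2+\Gamma)$ are bounded by $H=B(1+\varrho(c')/\sqrt\Gamma)$, and $\mathbb EH^2\le6B^2$. Thus $\mathbb E\xi_i\le7B\sqrt{\log(2Q)/s'}$.

On the Chebyshev event above, the minimality of $b_i$ gives

$$D\le2\operatorname*{avg}_i\xi_i\big(\beta_i+\varrho(u_i^\circ)^2+2\Gamma\big). \tag{14}$$

Since $\nu_i^t$ puts mass at least $1/T$ on $u_i^\circ$, we have $\operatorname{avg}_i\varrho(u_i^\circ)^2\le2T\Gamma$. Also $34B^2+2\le T$. The right side of (14) therefore has expectation at most

$$42BT\,\Gamma\sqrt{\log(2Q)/s'}\le\Gamma/(20T^2).$$

It exceeds $\Gamma/T$ with probability at most $1/(20T)$. Substituting $D\le\Gamma/T$, $\Phi(b)\le136B^3\Gamma$ and $\Phi(u^\circ)\le\Gamma$ into (13) proves (11). ∎

## Appendix F: Proofs of Theorems 4.2 and 4.3

We use the following consequence of the 2-to-2 Games Theorem [20]. For every $\zeta>0$, it is NP-hard to distinguish graphs with an independent set of relative size at least $1-1/\sqrt2-\zeta$ from graphs whose independent sets all have relative size at most $\zeta$. In particular, for graphs on $m$ vertices it is NP-hard to distinguish these cases:

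- **Yes:** some independent set has at least $0.29m$ vertices.
- **No:** every independent set has at most $0.01m$ vertices.

*Proof of Theorem 4.2.* Let $\phi_\infty=\sup\phi$, and fix $r>0$ with $\phi(r)\ge(1-\eta/200)\phi_\infty$. Put $n=\lceil m/\eta\rceil$ and $\alpha=m/n\in[\eta/2,\eta]$. Take an integer $Z>\sqrt{n\phi_\infty}+r$.

Create one point for each vertex, and $n-m$ padding points. Each edge gives a feature that equals $Z$ at one endpoint and $-Z$ at the other. This feature is missing at the remaining vertices and equals $0$ at the padding points. One further feature equals $Z$ at all vertices and $-Z$ at all padding points. At most $m\le\eta n$ points have missing entries, so A.3 holds with $\Delta=1$.

In the Yes case, the independent set can share one centre at zero loss, and so can the padding points. Every other point is given a centre of zero loss. Hence $F^*\le\phi_\infty Y$, where

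$$Y=2\alpha(1-\alpha)+0.916\alpha^2\le2\alpha.$$

In the No case, consider a minimizer $u$. A zero-loss solution shows that $F(u)\le\phi_\infty$, so every observed entry is fitted to within $\sqrt{n\phi_\infty}$. The centres of adjacent vertices are therefore more than $2r$ apart. The same holds for a vertex and a padding point. The vertices whose centres lie within $r$ of a given centre form an independent set, so they number at most $0.01m$. Consequently,

$$\frac{F^*}{\phi_\infty}\ge\Big(1-\frac\eta{200}\Big)\big(2\alpha(1-\alpha)+0.99\alpha^2\big)\ge\Big(1-\frac\eta{200}\Big)(1+0.037\alpha)\,Y>\Big(1+\frac\eta{100}\Big)Y.\qquad∎$$

*Proof of Theorem 4.3.* Take $\epsilon=1$ and one point for each vertex. Each edge gives a feature that equals $1$ at one endpoint, $-1$ at the other, and $0$ elsewhere. A set of points can share a feasible centre exactly when it is independent. The optimum of (4) is at most $(1-0.29^2)m^2$ in the Yes case and at least $0.99m^2$ in the No case. The ratio exceeds $1.08$. ∎
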